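# Graph Cuts Attain the Best Polynomial-Time IoU Regret Exponent under Positive Local Dependence, Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

RankSEG methods choose a mask by sorting pixel-wise scores. Wang and Dai recently extended them from independent labels to spatially localized dependence, with a derivation for the Dice score. We determine how well Intersection over Union (IoU) can be optimized under local dependence. Consider binary labels on a grid of fixed dimension $n\ge2$, with a fixed finite dependence range, known marginals and covariances, and expected foreground volume $q$. Rules that use only the statistics behind Dice ranking, including the exact Dice Bayes rule, have worst-case IoU regret at least of order $q^{-1}$. When the covariances are nonnegative, we give a polynomial-time decoder with regret $\mathcal O(q^{-1-1/n})$, which is $\mathcal O(q^{-3/2})$ for planar images. It computes minimum cuts with the covariances as edge weights, and splices two cuts along a small interface. Unless P = NP, no polynomial-time algorithm improves this exponent, even when given the whole label distribution. The barrier is computational, since with unlimited time the covariances suffice for regret $\mathcal O(q^{-2})$. If negative covariances are allowed, improving the exponent $1$ of plain ranking is already NP-hard. All lower bounds hold at dependence range five.

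## 1 Introduction

A segmentation model supplies probabilities, and a decoder turns them into a mask that is scored by Dice or IoU. Under the conditional independence assumption (CIA), the optimal decoder for either score keeps the most probable pixels [2], and a reciprocal moment approximation makes this rule fast [3].

Neighboring labels are rarely independent. Wang and Dai [1] therefore replace the CIA by Spatially Localized Dependence (SLD), in which covariances are nonnegative and decay with distance. They ask for an efficient way to optimize Dice and IoU without the CIA. Their derivation treats Dice, for which sorting suitable scores at each candidate volume is optimal under any dependence [4].

IoU has no such reduction, because its denominator depends on which pixels are selected. Nowozin [5] maximizes the expected intersection divided by the expected union, a ratio that uses only marginals. Ahmed et al. [6] optimize expected IoU using a set of candidate masks. For a distribution given as a list of masks, exact optimization is the Jaccard median problem, which is NP-hard and has an approximation scheme [7]. Zhang [8] shows that the Dice-optimal mask has IoU regret at most $3-2\sqrt2$ under arbitrary dependence. These results leave open what spatial locality is worth to an efficient decoder: ***how close to the optimal expected IoU can a polynomial-time algorithm get when labels are locally dependent?***

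We determine the exponent. The table gives the worst-case regret for fixed dimension $n\ge2$ and fixed dependence range $R\ge5$, as the expected volume $q$ grows.

| Decoder | Nonnegative covariances | Covariances of either sign |
|---|---|---|
| Best rule based on Dice statistics | $\Theta(q^{-1})$ | $\Theta(q^{-1})$ |
| Polynomial time | $\mathcal O(q^{-1-1/n})$, exponent optimal unless P = NP | $\mathcal O(q^{-1})$, exponent optimal unless P = NP |
| Marginals and covariances, unlimited time | $\mathcal O(q^{-2})$ | $\mathcal O(q^{-2})$ |

The contributions are:

- **A graph-cut decoder (Theorem 1).** For known marginals, known nonnegative covariances and range $R$, its regret is $\mathcal O((R^n/q)^{1+1/n})$, whatever the image size. The theorem also covers infinite-range dependence under summability conditions.
- **The limit of Dice ranking (Theorem 2).** Even exact Dice scores cannot improve the worst-case order $q^{-1}$ already achieved from the marginals.
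- **Matching hardness (Theorem 3).** Unless P = NP, the exponent $1+1/n$ is optimal for nonnegative covariances, and the exponent $1$ is optimal without the sign condition.

## 2 Preliminaries

Fix an input image and condition on it throughout. The pixels form a set $\Lambda\subset\mathbb Z^n$ of size $d$, with the maximum norm. The labels are $Y_j\in\{0,1\}$, and $Y$ also denotes the foreground set. Write

$$p_j=\mathbb E Y_j,\qquad q=\sum_jp_j,\qquad \Sigma_{ij}=\operatorname{Cov}(Y_i,Y_j).$$

The expected IoU and the regret of a mask $A\subseteq\Lambda$ are

$$J(A)=\mathbb E\frac{|A\cap Y|}{|A\cup Y|},\qquad \operatorname{Reg}(A)=\max_{A'}J(A')-J(A).$$

The ratio $0/0$ may be given any value in $[0,1]$. The symbol $K_n$ denotes constants that depend only on $n$.

### 2.1 Ranking rules

The expected intersection, the expected union and their ratio are

$$m(A)=\sum_{j\in A}p_j,\qquad u(A)=q+\sum_{j\in A}(1-p_j)\in[q,d],\qquad \rho(A)=\frac{m(A)}{u(A)}.$$

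Let $\rho^*=\max_A\rho(A)$. The mask $A_0=\{j:p_j>\rho^*/(1+\rho^*)\}$ maximizes $m-\rho^*u$, and hence $\rho$. Both $A_0$ and $\rho^*$ are therefore found by sorting $p$. This is the ratio-of-expectations rule of [3, 5].

We call the numbers $\mathbb P(Y_j=1,|Y|=k)$, for all $j$ and $k$, the **Dice statistics**. They determine the marginals, the conditional volumes $\mu_j=\mathbb E(|Y|\mid Y_j=1)$ used in [1], and the exact Dice Bayes rule [4].

### 2.2 Challenges for IoU and main ideas

***Pairwise terms.*** The leading correction to $\rho(A)$ contains the total covariance between $A$ and its complement. This term cannot be assigned to individual pixels. For nonnegative covariances it is a cut function, and a sum of unary terms and a cut function is minimized by one minimum $s$–$t$ cut [9].

***Coupling through the volume.*** The coefficients of this correction depend on $u(A)$. The best mask may consequently solve a balanced-cut problem, which is NP-hard.

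***Algorithmic idea.*** We relax the volume constraint with a multiplier, obtain one mask that is too large and one that is too small, and splice them. The loss is confined to the interface. Its surface-to-volume ratio supplies the factor $q^{-1/n}$.

Parametric cuts for ratio objectives [10], patching of two Lagrangian solutions [11] and shifted grids [12] are established tools. The new steps are the reduction from expected IoU, the resulting rate and the matching lower bounds.

## 3 Method

### 3.1 Local Dependence

**Assumption 1 (Local dependence).** There are integers $R,D\ge1$ such that, with $b_i=\sum_j|\Sigma_{ij}|(1+\|i-j\|/R)^2$,

$$\max_ib_i\le D,\qquad \sum_ib_i\le Dq,$$

and the joint cumulants satisfy

$$\sum_{i,j,k}|\operatorname{cum}(Y_i,Y_j,Y_k)|\le D^2q,\qquad \sum_{i,j,k,l}|\operatorname{cum}(Y_i,Y_j,Y_k,Y_l)|\le D^3q.$$

Here $R$ is a correlation length and $D$ a correlation volume. The SLD covariance of [1] with bandwidth $\theta$ satisfies $0\le\Sigma_{ij}\le\frac12(p_i+p_j)e^{-\|i-j\|^2/2\theta^2}$. It thus meets the first two conditions with $R=\lceil\theta\rceil$ and $D=\mathcal O(R^n)$. The cumulant conditions are additional, since SLD does not specify higher moments.

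A law has **range $R$** if the labels on any two sets at distance greater than $R$ are independent.

**Lemma 1.** A law of range $R$ satisfies Assumption 1 with $D=8(2R+1)^n$.

In Sections 3 and 4 we suppose that Assumption 1 holds and $q\ge D$, and we set

$$\varepsilon=D/q\le1,\qquad \ell=\lceil q^{1/n}\rceil,\qquad \eta=R/\ell.$$

### 3.2 Second-Order Approximation

Let

$$C(A)=\sum_{i\in A,\,j\notin A}\Sigma_{ij},\qquad V(A)=\sum_{i,j\notin A}\Sigma_{ij}.$$

For a reference value $r\in[0,1]$, define

$$H(A)=rV(A)-C(A),\qquad \Phi(A)=\rho(A)+\frac{H(A)}{u(A)^2},$$

and put $\operatorname{Reg}_\Phi(A)=\max\Phi-\Phi(A)$.

**Lemma 2 (Regret transfer).** Suppose $|r-\rho^*|\le\varepsilon$. For every mask $A$:

(a) $|H(A)|\le\varepsilon q^2$ and $|J(A)-\rho(A)|\le11\varepsilon$.

(b) $\operatorname{Reg}(A)\le2\operatorname{Reg}_\Phi(A)+66\varepsilon^2$ and $\operatorname{Reg}_\Phi(A)\le2\operatorname{Reg}(A)+66\varepsilon^2$.

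No sign condition is needed here. In particular, $A_0$ has regret at most $22\varepsilon$, and an exact maximizer of $\Phi$ has regret at most $66\varepsilon^2$.

### 3.3 Graph Cuts and Splicing

Take $r=\rho^*$, so that $G(A):=ru(A)-m(A)\ge0$. For a trial value $t\in[q,d]$ of the expected union, define

$$x_t(A)=\frac{u(A)}t-1,\qquad Q_t(A)=\frac{G(A)}t-\frac{H(A)}{t^2},\qquad P_t(A)=Q_t(A)+8\varepsilon|x_t(A)|.$$

When $t=u(A)$, both $Q_t(A)$ and $P_t(A)$ equal $r-\Phi(A)$. Moreover,

$$P_t=\max_{|\lambda|\le8\varepsilon}E_{t,\lambda},\qquad\text{where}\quad E_{t,\lambda}=Q_t+\lambda x_t.$$

Put $s_j=\sum_i\Sigma_{ij}$. Since $V(A)=\sum_{j\notin A}s_j-C(A)$,

$$t^2E_{t,\lambda}(A)=\text{const}+\sum_{j\in A}\Big[t\big((r+\lambda)(1-p_j)-p_j\big)+rs_j\Big]+(1+r)\,C(A).\tag{1}$$

If all $\Sigma_{ij}\ge0$, one minimum cut minimizes (1).

***Intuition.*** The unary term uses $s_j=p_j(\mu_j-q)$, the information that [1] computes by convolution. The pairwise term is specific to IoU. It makes (1) the energy of a conditional random field whose smoothness weights are dictated by the metric and the label covariances.

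**Lemma 3 (Sweep order).** One can order the pixels in polynomial time so that every initial segment $Z$ satisfies

$$\sum_{i\in Z,\,j\notin Z}|\Sigma_{ij}|\le(n+2^{n+1})\,\varepsilon\eta q^2.$$

**Algorithm.** For each $t=q(1+\eta)^k\le d$, with $k=0,1,\dots$, construct a mask $A_t$ as follows.

1. Let $A^-$ minimize $E_{t,8\varepsilon}$ and let $A^+$ minimize $E_{t,-8\varepsilon}$. If $x_t(A^-)\ge0$, set $A_t=A^-$. Otherwise, if $x_t(A^+)\le0$, set $A_t=A^+$. In either case skip steps 2 and 3.
2. Bisect the interval of multipliers until its width is at most $\varepsilon\eta q/d$. Keep minimizers $A^-,A^+$ for its two endpoints with $x_t(A^-)\le0\le x_t(A^+)$.
3. Let $Z$ run through the initial segments of the sweep order. Among the masks $(A^+\cap Z)\cup(A^-\setminus Z)$, take as $A_t$ one with $|u(A_t)-t|\le1$.

Return the mask $\widehat A$ with the largest $\Phi$ among $A_0$ and all the $A_t$.

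Step 3 succeeds because $u$ moves from $u(A^-)\le t$ to $u(A^+)\ge t$ in steps of size at most one.

**Lemma 4 (Splicing).** If all $\Sigma_{ij}\ge0$, then $P_t(A_t)\le\min_AP_t(A)+K_n\varepsilon\eta$.

## 4 Error Analysis of the Decoder

**Theorem 1 (Regret of the graph-cut decoder).** Suppose that Assumption 1 holds, $q\ge D$, and all $\Sigma_{ij}\ge0$. Given $R$, $D$ and rational $p$, $\Sigma$, the algorithm runs in polynomial time and uses $\mathcal O((1+q^{1/n}/R)\log^2d)$ minimum cuts. Its output satisfies

$$\operatorname{Reg}(\widehat A)\le K_n\left(\frac{DR}{q^{1+1/n}}+\frac{D^2}{q^2}\right).$$

In particular, for a law of range $R$ with $D=8(2R+1)^n$,

$$\operatorname{Reg}(\widehat A)\le K_n\,(R^n/q)^{1+1/n}.$$

The last bound depends only on $q/R^n$, the expected number of correlation cells in the foreground. It requires no margin condition and no lower bound on the probabilities or on the foreground fraction $q/d$.

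## 5 Lower Bounds

### 5.1 Rules Based on Dice Statistics

**Theorem 2.** For arbitrarily large $q$ there are two laws of range $5$, with nonnegative covariances and identical Dice statistics, such that every mask has regret at least $1/(700q)$ under one of them.

This applies to RankSEG under the CIA, to the rule of [1] supplied with the true $p_j$ and $\mu_j$, and to the exact Dice Bayes rule. The Dice statistics record how a pixel varies with the total volume. IoU also depends on which other pixels it varies with.

### 5.2 Polynomial-Time Rules

We give the algorithm a complete description of the law. A **sign model** has independent uniform signs $\sigma_e\in\{\pm1\}$. Given the signs, the labels are independent, with

$$\mathbb P(Y_j=1\mid\sigma)=p_j+\sum_ea_{je}\sigma_e.$$

The input lists the rational numbers $p_j$ and $a_{je}$. Such a law is easy to sample, and $\Sigma_{ij}=\sum_ea_{ie}a_{je}$ for $i\ne j$.

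**Theorem 3 (Optimality of the exponents).** Fix $n\ge2$, $\delta>0$ and $K>0$. Either of the following implies P = NP:

(a) A polynomial-time algorithm has regret at most $Kq^{-1-1/n-\delta}$ on all sign models of range $5$ with nonnegative covariances.

(b) A polynomial-time algorithm has regret at most $Kq^{-1-\delta}$ on all sign models of range $5$.

***Intuition.*** In (a), the ratio structure of IoU forces the mask to take half of an ambiguous region. We encode a graph bisection problem in that region and magnify it, so a wrong bisection costs a surface area. In (b), negative covariances encode maximum cut. The instance can then be repeated across the image, so a wrong answer costs a volume.

## 6 Conclusion

Under finite-range dependence with nonnegative covariances, graph cuts improve the worst-case IoU regret from order $q^{-1}$ to order $q^{-1-1/n}$. For $n\ge2$ and range at least five, this exponent is the best possible in polynomial time unless P = NP. Without the sign condition, which SLD builds in, no polynomial-time decoder improves the exponent of ranking unless P = NP.

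The analysis concerns binary segmentation with exact marginals and covariances, and does not include estimation error. The rates are worst-case: the lower-bound instances have low contrast, with a constant fraction of pixels at the decision threshold. The decoder is slower than $\mathcal O(d\log d)$ and has not been tested on data. It remains open whether the same rate can be reached in near-linear time.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

This is the standard dependency-graph estimate; see [13]. A joint cumulant of $k$ labels is a signed sum of products of moments. For $k=2,3,4$, the absolute values of the coefficients sum to $2,6,26$. Each product is at most $p_i$, where $i$ is the first index.

The cumulant vanishes unless the indices form a connected graph when those at distance at most $R$ are joined. Let $\Delta=(2R+1)^n$. By counting spanning trees, at most $k^{k-2}\Delta^{k-1}$ such tuples start at $i$. Hence $b_i\le8\Delta p_i$, and the third- and fourth-order sums are at most $18\Delta^2q$ and $416\Delta^3q$. So $D=8\Delta$ suffices. ∎

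### A.2 Proof of Lemma 2

**Step 1: Expand the ratio.** The sums $V(A)$ and $C(A)$ use disjoint entries of $\Sigma$, so

$$|V(A)|+|C(A)|\le Dq=\varepsilon q^2.$$

This bounds $H$ and gives $|\Phi-\rho|\le\varepsilon$.

Fix $A$, and put $\xi=(|A\cup Y|-u)/u$ and $\zeta=(|A\cap Y|-m)/u$. Then $u\xi$ is the centered sum of the labels outside $A$, and $u\zeta$ is the centered sum inside $A$. We have $(1+\xi)\operatorname{IoU}=\rho+\zeta$, also when the union is empty. Multiplying by $1-\xi+\xi^2-\xi^3$ gives

$$\operatorname{IoU}=(\rho+\zeta)(1-\xi+\xi^2-\xi^3)+\xi^4\operatorname{IoU}.$$

Here $\mathbb E\xi^2=V/u^2$ and $\mathbb E\xi\zeta=C/u^2$. Since $u\ge q$, Assumption 1 bounds $|\mathbb E\xi^3|$ and $|\mathbb E\xi^2\zeta|$ by $\varepsilon^2$. A centered fourth moment is a cumulant plus three products of covariances, so $\mathbb E\xi^4$ and $|\mathbb E\xi^3\zeta|$ are at most $\varepsilon^3+3\varepsilon^2\le4\varepsilon^2$. Therefore

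$$\left|J-\rho-\frac{\rho V-C}{u^2}\right|\le10\varepsilon^2.\tag{2}$$

This proves (a).

**Step 2: Compare regrets.** Let $M(A)=\min\{\operatorname{Reg}(A),\operatorname{Reg}_\Phi(A)\}$. Both $J$ and $\Phi$ are within $11\varepsilon$ of $\rho$, so $\rho^*-\rho(A)\le M(A)+22\varepsilon$. By (2),

$$|J(A)-\Phi(A)|\le10\varepsilon^2+\varepsilon|\rho(A)-r|\le33\varepsilon^2+\varepsilon M(A).$$

Since $M=0$ at a maximizer of either function, $|\max J-\max\Phi|\le33\varepsilon^2$. It follows that

$$|\operatorname{Reg}(A)-\operatorname{Reg}_\Phi(A)|\le66\varepsilon^2+\varepsilon M(A),$$

which gives (b). ∎

### A.3 Proof of Lemma 3

Partition $\mathbb Z^n$ into cubes of side $\ell$, shifted by $a(1,\dots,1)$ with $a\in\{0,\dots,\ell-1\}$. Two pixels $i,j$ lie in different cubes for at most $n\|i-j\|$ shifts. Try all shifts and keep the one for which the pairs in different cubes have the least total weight. That weight is at most

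$$\frac n\ell\sum_{i,j}|\Sigma_{ij}|\,\|i-j\|\le n\eta Dq.$$

List the pixels cube by cube, and lexicographically within each cube. An initial segment $Z$ splits at most one cube. Let $z$ be the first coordinate of the last pixel of $Z$. If $i\in Z$ and $j\notin Z$ both lie in the split cube, then $i_1\le z\le j_1$, so $\|i-j\|\ge z-i_1$. Grouping by $h=z-i_1$ and using $b_i\le D$, these pairs weigh at most

$$\ell^{n-1}D\sum_{h\ge0}(1+h/R)^{-2}\le2R\,\ell^{n-1}D\le2^{n+1}\eta Dq.$$

The last step uses $\ell^n\le2^nq$. Add the two bounds and substitute $Dq=\varepsilon q^2$. ∎

### A.4 Proof of Lemma 4

Suppose step 1 returns $A^-$. Then $P_t(A^-)=E_{t,8\varepsilon}(A^-)=\min E_{t,8\varepsilon}\le\min P_t$. The case of $A^+$ is symmetric.

Otherwise, let $\lambda$ be the final multiplier belonging to $A^-$, and write $E=E_{t,\lambda}$. The values of $x_t$ lie in an interval of length at most $d/q$. By the stopping rule,

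$$E(A^-)=\min E,\qquad E(A^+)\le\min E+\varepsilon\eta.$$

Let $Z$ be the selected segment, and consider the opposite splice $A'=(A^-\cap Z)\cup(A^+\setminus Z)$. The pairs of masks $(A_t,A')$ and $(A^-,A^+)$ have the same total unary cost in (1). They also have the same total cost on every edge that does not cross from $Z$ to its complement. The edge weights are nonnegative, so

$$E(A_t)+E(A')\le E(A^-)+E(A^+)+\frac{2(1+r)C(Z)}{t^2}.$$

Since $E(A')\ge\min E$, Lemma 3 yields $E(A_t)\le\min E+K_n\varepsilon\eta$.

Finally, $|x_t(A_t)|\le1/q\le2\eta$, so $P_t(A_t)\le E(A_t)+32\varepsilon\eta$. The claim follows because $\min E\le\min P_t$. ∎

### A.5 Proof of Theorem 1

**Step 1: Change the trial value.** For $u,t\ge q$ we have $|u^{-2}-t^{-2}|\le2q^{-2}|u/t-1|$. Also $G/u-G/t=(G/u)(1-u/t)$. With Lemma 2(a), every mask satisfies

$$|r-\Phi(A)-Q_t(A)|\le\left(\frac{G(A)}{u(A)}+2\varepsilon\right)|x_t(A)|.\tag{3}$$

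**Step 2: Find a good trial value.** Let $A^*$ maximize $\Phi$. Then $r-\Phi(A^*)\le r-\Phi(A_0)\le\varepsilon$, and hence $G(A^*)/u(A^*)\le2\varepsilon$. Choose the trial value $t$ with $0\le x_t(A^*)<\eta$. By (3),

$$P_t(A^*)\le r-\Phi(A^*)+12\varepsilon\eta.$$

Lemma 4 now gives a constant $K'$, depending only on $n$, with

$$P_t(A_t)\le r-\Phi(A^*)+K'\varepsilon\eta.\tag{4}$$

**Step 3: Return to $\Phi$.** If $K'\eta>1$, then $\operatorname{Reg}_\Phi(A_0)\le2\varepsilon\le2K'\varepsilon\eta$.

If $K'\eta\le1$, then $P_t(A_t)\le2\varepsilon$, and therefore

$$G(A_t)/t+8\varepsilon|x_t(A_t)|\le3\varepsilon.$$

Both terms are nonnegative. Thus $|x_t(A_t)|\le3/8$ and $G(A_t)/u(A_t)\le24\varepsilon/5$. The factor in parentheses in (3) is then below $8\varepsilon$, so $r-\Phi(A_t)\le P_t(A_t)$. By (4), $\operatorname{Reg}_\Phi(A_t)\le K'\varepsilon\eta$.

In both cases $\operatorname{Reg}_\Phi(\widehat A)\le2K'\varepsilon\eta$. Lemma 2(b) and $\eta\le Rq^{-1/n}$ give the first bound. The finite-range bound follows from Lemma 1 and $\varepsilon^2\le\varepsilon^{1+1/n}$.

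**Step 4: Count the cuts.** There are $\mathcal O((1+1/\eta)\log d)$ trial values. Each needs $\mathcal O(\log d)$ cuts, because $\eta q\ge1/2$. All numbers involved are rationals of polynomial bit length. ∎

### A.6 A Common Construction for the Lower Bounds

Let $F$ be a large multiple of $6$, and let $\gamma\in[-3/20,1/36]$. Consider a law of range $5$ with:

- $F$ **free** pixels of probability $1/3$;
- **anchor** pixels, namely $F$ of probability $1/2$, $F/3$ of probability $1$, and one of probability $1/2+\gamma$.

Then $q=7F/6+1/2+\gamma$. The image can be padded to a rectangle with pixels of probability zero. Deleting such pixels from a mask never lowers its IoU, so we omit them. Implicit constants below depend only on $n$, and in A.8 also on $K$.

Use the reference value $r=1/2$. For a set $B$ of free pixels, let $H[B]$ and $\Phi[B]$ be the values at the mask consisting of $B$ and all anchors. Put $\bar u=(5F+2|B|)/3$.

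**Lemma 5.** For large $F$,

$$\Phi[B]=\frac12+\frac\gamma{\bar u}+\frac{H[B]}{\bar u^2}+\mathcal O(F^{-2}).\tag{5}$$

If $B$ is the set of free pixels in a mask $A$, then

$$\max_{B'}\Phi[B']-\Phi[B]\le2\operatorname{Reg}(A)+\mathcal O(F^{-2}).\tag{6}$$

*Proof.* We have $m(A)-u(A)/2=\sum_{j\in A}(3p_j-1)/2-q/2$. Free pixels contribute zero to the sum, and each anchor contributes at least $1/40$. When $A$ contains all anchors, direct calculation gives $m-u/2=\gamma$ and $u=\bar u+1$. Since $H=\mathcal O(F)$, this proves (5).

It also shows that $m-u/2\le\gamma$ for every mask, and that $|\rho^*-1/2|\le|\gamma|/q\le\varepsilon$. So Lemma 2 applies.

Adding a missing anchor raises $\rho$ by at least $1/(120F)-\mathcal O(F^{-2})$, because $u\le3F$. It changes $H$ and $u$ by $\mathcal O(1)$, and so changes $H/u^2$ by $\mathcal O(F^{-2})$. Hence $\Phi[B]\ge\Phi(A)$ for large $F$, and Lemma 2(b) gives (6). ∎

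### A.7 Proof of Theorem 2

Take $\gamma=-3/20$. Form $F/2$ independent cells of four consecutive pixels. In each cell, pixels $1,2$ are free and pixels $3,4$ are anchors of probability $1/2$. The remaining anchors are independent of everything else.

Let $e_S$ be the unit mass at the foreground set $S$, and put $\chi_{ij}=e_\varnothing-e_{\{i\}}-e_{\{j\}}+e_{\{i,j\}}$. With $\pi$ the product law on a cell, define

$$\pi_1=\pi+\tfrac1{18}(\chi_{12}+\chi_{34}),\qquad \pi_2=\pi+\tfrac1{18}(\chi_{13}+\chi_{24}).$$

Every singleton has $\pi$-mass at least $1/18$, so these are probability laws. They have the prescribed marginals, covariance $1/18$ on the indicated pairs, and zero covariance on the other pairs.

The difference $\pi_1-\pi_2$ is supported on two-element sets, and it has zero total mass and zero marginals. The joint law of each label and the cell volume is therefore the same under both. Using $\pi_1$ in all cells, or $\pi_2$ in all cells, gives identical Dice statistics.

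Under $\pi_1$, we have $H[B]\le\frac5{36}(F-|B|)$, with equality if no pair of free pixels is split. Under $\pi_2$, we have $H[B]=\frac1{18}(F-|B|)$. Put

$$\beta=|B|/F,\qquad g=\frac{9(1-\beta)}{(5+2\beta)^2}\in\left[0,\frac9{25}\right].$$

Then $F\gamma/\bar u=-9/140-g(5+2\beta)/70$. With $h=5/36$ or $h=1/18$ respectively, (5) gives

$$F\left(\Phi[B]-\tfrac12\right)\le-\tfrac9{140}+\left(h-\tfrac1{14}\right)g+\mathcal O(F^{-1}),$$

with equality up to the error term at $\beta=0$ and $\beta=1$.

Compare $B$ with $\beta=0$ under $\pi_1$, and with $\beta=1$ under $\pi_2$. The two left sides of (6) sum to at least

$$\frac1F\left[\frac{17}{252}\left(\frac9{25}-g\right)+\frac g{63}\right]-\mathcal O(F^{-2})\ge\frac1{175F}-\mathcal O(F^{-2}).$$

So one of the two regrets is at least $1/(700F)-\mathcal O(F^{-2})$. This exceeds $1/(700q)$ for large $F$. ∎

### A.8 Proof of Theorem 3

We use the NP-hardness of two problems on simple graphs [14]: finding a maximum cut, and finding a minimum cut with two sides of equal size. We may assume that $\delta\le1/4$ and that the number $N$ of vertices is large.

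**Step 1: Realize a weighted graph.** Let $\alpha=1/(24(2n+1))$ and $\kappa=\alpha^2$. Suppose the free pixels carry a graph of degree at most $2n+1$. Call its edges bonds, and suppose their rational weights satisfy $|c_{ij}|\le\kappa$. Write

$$c_j=\sum_ic_{ij},\qquad \operatorname{cut}(B)=\sum_{i\in B,\ j\text{ free},\ j\notin B}c_{ij}.$$

Give each bond its own sign, with coefficient $\alpha$ at one end and $c_{ij}/\alpha$ at the other. Pair each free pixel $j$ with an anchor of probability $1/2$. Give this pair its own sign, with coefficient $1/4+c_j$ at $j$ and $1/2$ at the anchor. The other anchors use no signs.

The absolute coefficients at a free pixel sum to at most $1/4+(2n+1)(\alpha+\alpha^2)\le1/3$, so this is a valid sign model. Its only nonzero off-diagonal covariances are $c_{ij}$ on bonds and $1/8+c_j/2>0$ on pairs. Therefore

$$H[B]=\sum_{j\text{ free},\,j\notin B}\left[\frac12\left(\frac29+c_j\right)-\frac18-\frac{c_j}2\right]-\frac32\operatorname{cut}(B)=-\frac{F-|B|}{72}-\frac32\operatorname{cut}(B).$$

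Take $\gamma=1/36$, and put $y=|B|/F-1/2$, so that $\bar u=2F(1+y/3)$. Completing the square in (5) gives

$$\Phi[B]=\frac12+\frac7{576F}-\frac{\Psi(B)}{4F^2}+\mathcal O(F^{-2}),\qquad \Psi(B)=\frac{\frac32\operatorname{cut}(B)+\frac7{1296}Fy^2}{(1+y/3)^2}.$$

Provided the law has range $5$, (6) shows that the free part $B$ of any mask $A$ satisfies

$$\Psi(B)-\min\Psi\le8F^2\operatorname{Reg}(A)+\mathcal O(1).\tag{7}$$

Below, the free pixels form two layers over a box of sites. Bonds join pixels at the same site, or pixels of one layer at adjacent sites. Give site $z$ the five positions $(5z_1+a,z_2,\dots,z_n)$ with $0\le a\le4$. In a fixed order, these hold its two free pixels, their two paired anchors, and at most one of the remaining $F/3+1$ anchors. Pixels that share a sign are then within distance $5$, so the law has range $5$.

**Step 2: Encode bisection.** Take a graph on $[N]$, with $N$ even and minimum bisection size $k\le N^2/4$. Set

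$$L=3N^{\lceil8/\delta\rceil},\qquad \omega=\frac{\kappa L^{n-1}}{20N^5}.$$

The sites are $[NL]^2\times[L]^{n-2}$, so $F=2N^2L^n$. Divide the first layer into $N$ slabs of width $L$ according to the first coordinate. Divide the second layer likewise according to the second coordinate. Within each slab, join nearest neighbors by bonds of weight $\kappa$.

Slab $i$ of the first layer and slab $j$ of the second share $L^n$ sites. At each of these sites, join the two free pixels with weight $\omega w_{ij}/L^n$. Here $w_{ii}=N^2$, $w_{ij}=1$ if $ij$ is an edge, and $w_{ij}=0$ otherwise. All weights lie in $[0,\kappa]$, and the instance has polynomial size.

Selecting one side of an optimal bisection in both layers gives $y=0$ and $\Psi=3k\omega$. For the algorithm in (a), the right side of (7) is

$$\mathcal O(F^{1-1/n-\delta})=\mathcal O(N^2L^{n-1-n\delta})=o(\omega).$$

Its output therefore satisfies $\Psi(B)\le(3k+1)\omega$. Both terms of $\Psi$ are nonnegative, so $y=\mathcal O(L^{-1/2})$. For large $N$ it follows that

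$$\operatorname{cut}(B)\le(2k+\tfrac23)(1+y/3)^2\omega\le(2k+\tfrac34)\omega\le N^2\omega.\tag{8}$$

**Step 3: Recover the bisection.** In a box with $v$ vertices and sides at most $M$, every vertex set $S$ has at least $\min(|S|,v-|S|)/M$ boundary edges. To see this, route each ordered pair of vertices one coordinate at a time. Each edge carries at most $vM/2$ routes, while $2|S|(v-|S|)\ge v\min(|S|,v-|S|)$ routes must cross the boundary.

Round $B$ to its majority value on each slab, obtaining $B'$. By (8) and the inequality just proved, the number of changed pixels is at most

$$NL\cdot\frac{N^2\omega}\kappa=\frac{L^n}{20N^2}.$$

Each pixel has one bond to the other layer, of weight at most $\omega N^2/L^n$, and $B'$ cuts no bond inside a slab. Hence

$$\operatorname{cut}(B')\le\operatorname{cut}(B)+\omega/20<(2k+1)\omega\le N^2\omega.$$

Separating the two slabs with the same index would cost $N^2\omega$. So $B'$ selects the same index set $S$ in both layers.

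Next, $\big||B'|-F/2\big|\le F|y|+L^n/(20N^2)<NL^n$ for large $N$. Both $|B'|$ and $F/2$ are multiples of the slab size $NL^n$, so they are equal, and $|S|=N/2$.

Finally, $\operatorname{cut}(B')$ is $2\omega$ times the number of graph edges leaving $S$. That number is thus at most $k$, and $S$ is an optimal bisection. This proves (a).

**Step 4: Allow negative covariances.** Take a graph on $[N]$ with maximum cut size $k$, where $1\le k\le N^2/4$. Place $T=6N^{\lceil5/\delta\rceil}$ copies of the two-layer layout with $L=1$ side by side, with no bonds between copies. Then $F=2N^2T$.

Keep weight $\kappa$ inside slabs, and now put $\omega=\kappa/(18N^2)$. Between slab $i$ of the first layer and slab $j$ of the second, use weight $\kappa$ if $i=j$, weight $-\omega$ if $ij$ is an edge, and zero otherwise.

Select one side of a maximum cut in half of the copies, and its complement in the rest. This gives $y=0$ and $\Psi=-3k\omega T$.

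Now consider any $B$. A copy in which a positive bond is cut contributes at least $\kappa-N^2\omega\ge0$ to $\operatorname{cut}(B)$. Every other copy encodes a vertex set, and contributes $-2\omega$ times its cut size. If no copy encodes a maximum cut, then $\operatorname{cut}(B)\ge-2(k-1)\omega T$. For $|y|\le1/2$ we have $36/49\le(1+y/3)^{-2}\le1+|y|$. Consequently

$$\begin{aligned}\Psi(B)&\ge-3(k-1)\omega T-3k\omega T|y|+\frac{Fy^2}{252}\\&\ge-3(k-1)\omega T-\frac{567k^2\omega^2T^2}F\\&\ge-3k\omega T+2\omega T.\end{aligned}$$

For the algorithm in (b), the right side of (7) is $\mathcal O(F^{1-\delta})=\mathcal O(N^2T^{1-\delta})=o(\omega T)$. So some copy in its output encodes a maximum cut, which is found by inspecting all copies. This proves (b). ∎
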